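\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Maximum Likelihood for Endpoint Heterogeneous Beta Regression: A Short Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The endpoint heterogeneous beta model of Hahn (2023) accepts outcomes anywhere in $[0,1]$. The main theorem about it says that the likelihood has a global maximum when at least half of the observations lie in $(0,1)$ and two side conditions hold. We replace the original argument, which uses asymptotic expansions of the digamma and trigamma functions, by a one-line estimate of the beta integral. This shows that the MLE exists whenever the interior observations are not all equal and outnumber the difference between the counts of zeros and ones. Neither side condition is needed. The original statement includes just one further case, in which exactly half of the data lie at one endpoint and the rest are interior. There it is false as printed. We give a counterexample and prove a corrected version with an explicit bound on the precision.
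\end{abstract}

\section{Introduction}

Observed proportions often include exact zeros and ones, which the usual beta likelihood cannot accommodate. \citet{hahn23} deals with them by adjusting the precision parameter at the endpoints. The resulting endpoint contributions to the likelihood are unbounded, so the existence of a maximum likelihood estimate (MLE) requires proof. Hahn's main result, Theorem 3 of that paper, addresses this question. It is derived there from a version for one endpoint, Theorem 2.

In this paper we bound the likelihood by a function of the mean times a function of the precision. Each factor vanishes at both ends of its range, and existence follows at once. The proof (Theorem \ref{thm:main} below) uses no derivatives, expansions or case distinctions, and it assumes less than the original. The same bound also handles the one borderline case left over. In that case Hahn's Theorem 3 cannot be proved as printed, because the data $(0,\,0,\,0.001,\,0.1)$ satisfy its hypotheses and have no MLE.

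\section{Literature Review}\label{sec:lit}

Beta regression \citep{ferrari04} describes $y\in(0,1)$ by the density
\[
\frac{y^{\alpha-1}(1-y)^{\beta-1}}{B(\alpha,\beta)},\qquad
B(\alpha,\beta)=\int_0^1u^{\alpha-1}(1-u)^{\beta-1}\,du
=\frac{\Gamma(\alpha)\Gamma(\beta)}{\Gamma(\alpha+\beta)},
\]
where $\alpha=\mu\phi$ and $\beta=(1-\mu)\phi$ for a mean $\mu\in(0,1)$ and a precision $\phi>0$. Endpoint values have been treated by rescaling \citep{smithson06}, by adding point masses \citep{ospina10}, and by censoring or truncating a beta distribution on a wider interval \citep{kosmidis24,kim25}.

Model 3 of \citet{hahn23} instead sets the precision to $1/\mu$ when $y=0$ and to $1/(1-\mu)$ when $y=1$. Suppose the $N$ observations consist of $n_0$ zeros, $n_1$ ones and a sample $y_\beta=(y_1,\dots,y_{n_\beta})$ of interior values. The likelihood is then
\begin{equation}\label{eq:lik}
\ell(\mu,\phi)=\Bigl(\frac{1-\mu}{\mu}\Bigr)^{n_0-n_1}
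\prod_{i=1}^{n_\beta}\frac{y_i^{\alpha-1}(1-y_i)^{\beta-1}}{B(\alpha,\beta)}.
\end{equation}
As in Hahn's theorems, $\mu$ and $\phi$ are scalars. An MLE is a global maximizer of \eqref{eq:lik} over $(0,1)\times(0,\infty)$.

Write $(\mu_\beta,\phi_\beta)$ for the classic beta MLE computed from $y_\beta$ alone. Hahn calls the data \emph{$J$-consistent} if either $\mu_\beta<1/2$ and $n_0\ge n_1$, or $\mu_\beta>1/2$ and $n_1\ge n_0$. For $J$-consistent data with $n_\beta\ge N/2$, an MLE is asserted to exist
\begin{itemize}
\item if $n_1=0$, $\mu_\beta<1/2$ and $\phi_\beta$ is large (Hahn's Theorem 2);
\item more generally, if $\phi_\beta>1$ (Hahn's Theorem 3).
\end{itemize}
The proof of the second assertion relaxes the count condition to $n_\beta\ge|n_0-n_1|$. The underlying argument locates an approximate stationary point in $\mu$ from a truncated digamma series and checks the curvature there with a truncated trigamma series. Other endpoint counts are then reduced to this case. We know of no other proof. From that work we keep two observations: zeros and ones cancel in pairs, and the reflection $y\mapsto1-y$ exchanges them.

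Our other ingredients are classical. Without endpoints, existence and uniqueness of the MLE belong to exponential family theory \citep{barndorff78,ronning89}, and the data enter through two geometric means \citep[Ch.~25]{johnson95}. The estimate of $B(\alpha,\beta)$ that we prove and use is the real-parameter form of the fact that a binomial probability is at most one; see \citet{grenie15} for bounds of this type. In the borderline case we compare the likelihood with its limit on an edge of the parameter space, as \citet{castillo94} and \citet{cruz26} do for truncated normal models.

\section{The Likelihood Bound}

Define
\[
G=\Bigl(\prod_{i=1}^{n_\beta}y_i\Bigr)^{1/n_\beta},\qquad
H=\Bigl(\prod_{i=1}^{n_\beta}(1-y_i)\Bigr)^{1/n_\beta},\qquad
r=\frac{n_0-n_1}{n_\beta}.
\]
Maximizing $\ell$ is the same as maximizing the positive continuous function
\begin{equation}\label{eq:L}
L=GH\,\ell^{1/n_\beta}=\Bigl(\frac{1-\mu}{\mu}\Bigr)^{r}\frac{G^\alpha H^\beta}{B(\alpha,\beta)}.
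\end{equation}

\subsection{Existence of the MLE}

\begin{theorem}\label{thm:main}
Suppose the interior observations are not all equal and $n_\beta>|n_0-n_1|$. Then an MLE exists.
\end{theorem}

\begin{proof}
Put $\rho=G+H$. By the inequality of arithmetic and geometric means, $\rho<\bar y+(1-\bar y)=1$, where $\bar y$ is the average of $y_\beta$. Let $p=G/\rho$ and $q=H/\rho=1-p$. We have $(1-u)^{\beta-1}\ge(1-u)^\beta\ge q^\beta$ on $(0,p)$, and likewise $u^{\alpha-1}\ge p^\alpha$ on $(p,1)$. Hence
\[
B(\alpha,\beta)\ge q^\beta\!\int_0^pu^{\alpha-1}du+p^\alpha\!\int_p^1(1-u)^{\beta-1}du
=p^\alpha q^\beta\Bigl(\frac1\alpha+\frac1\beta\Bigr)
=\frac{G^\alpha H^\beta}{\mu(1-\mu)\,\phi\rho^\phi}.
\]
Substitution in \eqref{eq:L} gives
\begin{equation}\label{eq:bound}
L\le\mu^{1-r}(1-\mu)^{1+r}\cdot\phi\rho^\phi .
\end{equation}
Since $|r|<1$, the first factor is bounded and tends to zero as $\mu\to0$ or $\mu\to1$. Since $\rho<1$, the second is bounded and tends to zero as $\phi\to0$ or $\phi\to\infty$. So outside some compact rectangle in the parameter space, $L$ is smaller than its value at $(\mu,\phi)=(1/2,1)$. The maximum of $L$ on that rectangle is a global maximum.
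\end{proof}

\subsection{The Borderline Case}

Now let $n_\beta=|n_0-n_1|$. By reflection we may take $r=1$. Write $t=-\log H$.

To connect $G$ and $H$ with Hahn's hypotheses, let $a=\mu_\beta\phi_\beta$, $b=(1-\mu_\beta)\phi_\beta$ and $Y\sim\mathrm{Beta}(a,b)$. The likelihood equations of the classic fit are
\begin{equation}\label{eq:score}
\log G=E\log Y,\qquad \log H=E\log(1-Y).
\end{equation}
When $a,b>1$, Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
G\ge\frac1{E[1/Y]}=\frac{a-1}{a+b-1},\qquad
H\ge\frac1{E[1/(1-Y)]}=\frac{b-1}{a+b-1}.
\end{equation}

\begin{theorem}\label{thm:border}
Suppose the interior observations are not all equal and $n_\beta=n_0-n_1$. Then an MLE exists if and only if $L\ge1/(et)$ at some point of the parameter space. This holds if $4G\ge et$, and in particular if $\mu_\beta\le1/2$ and $\phi_\beta\ge25/\mu_\beta$.
\end{theorem}

\begin{proof}
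For $r=1$, equation \eqref{eq:L} reads
\begin{equation}\label{eq:L1}
L=\frac{\beta\,G^\alpha H^\beta}{\alpha B(\alpha,\beta)}
=\beta\,G^\alpha H^\beta\,\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha+1)\Gamma(\beta)}.
\end{equation}
This extends continuously to the edge $\mu=0$, where it equals $\phi e^{-t\phi}$ and has maximum $1/(et)$. By \eqref{eq:bound} we have $L\le(1-\mu)^2\phi\rho^\phi$, so as before the extension attains a maximum on $[0,1)\times(0,\infty)$. That maximum is attained off the edge exactly when some point off the edge has $L\ge1/(et)$.

At $\alpha=1$, $\beta=2/t$ we have $L=4G/(et)^2$, so $4G\ge et$ suffices.

Finally, suppose $25\le a\le b$ and put $w=a/(a+b-1)\le25/49$. By \eqref{eq:jensen}, $G\ge0.96\,w$ and $t\le-\log(1-w)\le1.4\,w$. The last inequality holds at $w=0$ and $w=25/49$, hence between them by convexity. Thus $4G\ge3.84\,w>1.4\,e\,w\ge et$.
\end{proof}

\begin{remark}[Beyond the borderline]\label{rem:beyond}
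If $r>1$, then $L$ is the expression \eqref{eq:L1} multiplied by $((1-\mu)/\mu)^{r-1}$, so $L\to\infty$ as $\mu\to0$ with $\phi$ fixed. Together with reflection, this shows that no MLE exists when $n_\beta<|n_0-n_1|$. Any optimum found numerically in that range is only local.
\end{remark}

The next result shows that the threshold for $\phi_\beta$ in Theorem \ref{thm:border} has to depend on $\mu_\beta$. No constant will do, and in particular the constant $1$ of Hahn's Theorem 3 will not.

\begin{theorem}\label{thm:counter}
For each integer $k\ge10$, the data $\bigl(0,\,0,\,1/(100k),\,1/k\bigr)$ are $J$-consistent, satisfy $n_\beta=N/2$ and $\phi_\beta>2$, and have no MLE. Moreover $\phi_\beta\to\infty$ as $k\to\infty$.
\end{theorem}

\begin{proof}
This is Part A of the Appendix.
\end{proof}

\subsection{Uniqueness}

Hahn's theorems assert existence, although the abstract of that paper also mentions uniqueness. For completeness we record that uniqueness does hold for large precision, but does not follow from $\phi_\beta>1$ even away from the borderline. Nothing above depends on this.

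\begin{theorem}\label{thm:unique}
(i) There is an absolute constant $C$ such that the MLE exists and is unique whenever $0\le r\le1$, $\mu_\beta\le1/2$ and $\phi_\beta\ge C/\mu_\beta$.
(ii) There are $J$-consistent data with $\phi_\beta>1$ and $n_\beta>N/2$ that have at least two MLEs.
\end{theorem}

\begin{proof}
This is Part B of the Appendix.
\end{proof}

\section{Applications}

We first recover Hahn's theorems. Both presuppose that the classic fit exists. Then \eqref{eq:score} and Jensen's inequality give $G+H<EY+E(1-Y)=1$, so the interior observations are not all equal. Next, $n_\beta\ge N/2$ gives
\[
n_\beta\ge n_0+n_1\ge|n_0-n_1|.
\]
If either inequality is strict, Theorem \ref{thm:main} supplies the MLE, without $J$-consistency and for any $\phi_\beta$. Otherwise exactly half of the data lie at one endpoint and none at the other. After reflection, $J$-consistency then says that $r=1$ and $\mu_\beta<1/2$, and Theorem \ref{thm:border} supplies the MLE once $\phi_\beta\ge25/\mu_\beta$.

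This proves all of Hahn's Theorem 2, with an explicit meaning for ``large''. It also proves Hahn's Theorem 3, including its extension to $n_\beta\ge|n_0-n_1|$, with one correction. When $n_\beta=|n_0-n_1|$, the insufficient condition $\phi_\beta>1$ is replaced by $\phi_\beta\ge25/\min(\mu_\beta,1-\mu_\beta)$, or by either of the weaker conditions in Theorem \ref{thm:border}.

As a second application, consider the simulation in \citet{hahn23}, which adds endpoint values to $50$ interior observations. The runs with up to $49$ zeros were designed to violate $J$-consistency, so the original theorems do not apply to them. Theorem \ref{thm:main} shows that each of them has an MLE.

\section{Concluding Remarks}

Provided the interior observations are not all equal, existence of the MLE in the endpoint heterogeneous model is almost entirely a matter of counting. It exists if $n_\beta>|n_0-n_1|$ and does not if $n_\beta<|n_0-n_1|$. The interior values matter only at equality. Both existence results come from the single bound \eqref{eq:bound}. Like the theorems they replace, they concern a scalar mean and precision, and we make no claim about models with covariates.

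\appendix
\section*{Appendix}

The existence proofs are complete above. This appendix contains only the counterexample and the supplement on uniqueness. Let $s=-\log G$ and let $\psi$ be the digamma function. It satisfies $\psi(x+1)=\psi(x)+1/x$ and $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$, so it is increasing and concave. For a nonconstant $y_\beta$ the classic fit exists by Theorem \ref{thm:main} with $r=0$, and \eqref{eq:score} becomes
\begin{equation}\label{eq:psi}
s=\psi(\phi_\beta)-\psi(a),\qquad t=\psi(\phi_\beta)-\psi(b).
\end{equation}
In particular, $G<H$ implies $\mu_\beta<1/2$.

\subsection*{A. Proof of Theorem \ref{thm:counter}}

Here $r=1$ and $G=1/(10k)<H\le1-0.505/k$. So the data are $J$-consistent and $\rho<e^{-0.4/k}$. The quantity
\[
kt=-\tfrac k2\bigl[\log(1-1/k)+\log(1-0.01/k)\bigr]
\]
decreases in $k$ and equals $0.5318\ldots$ at $k=10$. Thus $t<0.54/k$.

By \eqref{eq:psi} and the recurrence for $\psi$, we have $s>1/a-1/\phi_\beta=b/(a\phi_\beta)$, and similarly $t>a/(b\phi_\beta)$. Therefore
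\[
\phi_\beta^2>\frac1{st}>\frac{k}{0.54\log(10k)}.
\]
The right side exceeds $4$ at $k=10$ and increases to infinity.

By Theorem \ref{thm:border} it remains to show that $L<1/(et)$ everywhere. If $\beta\ge5k$, then $\phi>5k$, and \eqref{eq:bound} with $e>2.7$ gives
\[
L\le\phi e^{-0.4\phi/k}\le\frac{5k}{e^2}<\frac{k}{0.54\,e}<\frac1{et}.
\]
If $\beta<5k$, we use $1+x\le e^x$ and $\sum_{j=1}^m1/j<\int_{1/2}^{m+1/2}dx/x=\log(2m+1)$ to obtain
\[
\alpha B(\alpha,\beta)\ge\alpha B(\alpha,5k)=\prod_{j=1}^{5k-1}\Bigl(1+\frac\alpha j\Bigr)^{-1}>(10k)^{-\alpha}=G^\alpha.
\]
Then \eqref{eq:L1} gives $L<\beta H^\beta\le1/(et)$. \qed

\subsection*{B. Proof of Theorem \ref{thm:unique}}

Write $L_r(\alpha,\beta)$ for \eqref{eq:L}. We use two facts. First, \eqref{eq:bound} gives $L_r<\beta$ for $0\le r\le1$. Second, by Stirling's formula,
\begin{equation}\label{eq:stirling}
\frac{\mu^\alpha(1-\mu)^\beta}{B(\alpha,\beta)}\sim\sqrt{\frac{\alpha\beta}{2\pi(\alpha+\beta)}}\to\infty
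\qquad\text{as }\min(\alpha,\beta)\to\infty.
\end{equation}

(i) We have $C\le a\le b$. Take $C\ge25$, so that an MLE exists. By \eqref{eq:jensen} and the inequality $(1-1/x)^x\ge1/4$ for $x\ge2$,
\[
L_r(a,b)\ge\frac{\mu_\beta^a(1-\mu_\beta)^b}{16\,B(a,b)}.
\]
By \eqref{eq:stirling} this exceeds $6$ if $C$ is large. Every MLE then lies in the convex region $\{\alpha>0,\ \beta>6\}$, and it suffices to show that $\log L_r=(1-r)\log L_0+r\log L_1$ is strictly concave there.

The negative Hessian of $\log L_0$ is the covariance matrix of $(\log U,\log(1-U))$ for $U\sim\mathrm{Beta}(\alpha,\beta)$, which is positive definite. That of $\log L_1$ is $\mathrm{diag}(P,Q)-\psi'(\phi)\mathbf 1\mathbf 1^{\top}$, where $P=\psi'(\alpha+1)$ and $Q=\psi'(\beta)+\beta^{-2}$. By the Cauchy--Schwarz inequality it is positive definite if $1/P+1/Q<1/\psi'(\phi)$. The trapezoid and midpoint rules for the convex function $x^{-2}$ give
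\[
\frac1x+\frac1{2x^2}<\psi'(x)<\frac1{x-1/2}\qquad(x>1/2).
\]
Hence, for $\beta>6$,
\[
\frac1P+\frac1Q<\Bigl(\alpha+\frac12+\frac1{4\alpha+6}\Bigr)+\Bigl(\beta-\frac32+\frac9{4\beta+6}\Bigr)<\phi-\frac12<\frac1{\psi'(\phi)}.
\]

(ii) For $H\in[1/3,1/2)$ put $G=2H^2$, so that $G<H$ and $G+H<1$. The polynomial $y^2-(1+G^2-H^2)y+G^2$ equals $G^2$ at $0$, is negative at $G$, and equals $H^2$ at $1$. Its two roots therefore lie in $(0,1)$ and have the prescribed values of $G$ and $H$. Take $m$ copies of each root and $2m-1$ zeros. These data are $J$-consistent, with $n_\beta>N/2$ and $r=1-1/(2m)$.

They also have $\phi_\beta>1$. Indeed $\psi(x/2)-\psi(x)$ has derivative $\sum_{j\ge0}(-1)^j(x+j)^{-2}>0$. If $\phi_\beta\le1$, then \eqref{eq:psi} and concavity would give
\[
\log(GH)\le2[\psi(\phi_\beta/2)-\psi(\phi_\beta)]\le2[\psi(1/2)-\psi(1)]=-\log16,
\]
whereas $GH\ge2/27$.

By \eqref{eq:stirling} we can choose $x$, and then $H_1\in(1/3,1/2)$, so that $L_r(x,x)=(GH)^x/B(x,x)>2$ at $H=H_1$. For this value of $H$ and any $m$, every MLE has $\beta>2$. From now on let $H\in I=[1/3,H_1]$.

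Every MLE has $\alpha\le\beta$, since otherwise exchanging $\alpha$ and $\beta$ would increase $L_r$. Thus $L_r\le L_1$ at every MLE. On the line $\beta=2$, equation \eqref{eq:L1} gives
\[
L_1=(\alpha+1)G^{\alpha+1}\le\frac1{es}<\frac1{et}.
\]
For $H=1/3$ and $\beta\ge2$, integration over $(0,G)$ gives $\alpha B(\alpha,\beta)\ge G^\alpha(1-G)^{\beta-1}$, so
\[
L_1\le\frac\beta3\Bigl(\frac37\Bigr)^{\beta-1}\le\frac27<\frac1{e\log3}=\frac1{et}.
\]
Since $I$ is compact, there is a constant $\kappa<1$ with $L_1\le\kappa/(et)$ in both situations. Now $L_1(\varepsilon,1/t)\to1/(et)$ uniformly on $I$ as $\varepsilon\to0$. Fixing a small $\varepsilon$ and then a large $m$, we obtain $L_r(\varepsilon,1/t)>\kappa/(et)$ throughout $I$. Consequently no MLE has $\beta=2$, and at $H=1/3$ every MLE has $\beta<2$.

Consider the set of $H\in I$ having an MLE with $\beta\le2$, and the set having one with $\beta\ge2$. Both are nonempty, and they cover $I$ by Theorem \ref{thm:main}. Both are closed, because $L_r$ is jointly continuous in $(\alpha,\beta,H)$ and \eqref{eq:bound} confines all these MLEs to one compact subset of the parameter space. Since $I$ is connected, the sets meet. At a common point there is one MLE with $\beta<2$ and another with $\beta>2$. \qed

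\end{document}
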